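# A Short Proof of Global Convergence for the Greedy Block Coordinate Descent Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the global convergence theorem stated by Wei, Yuan, and Ling for their greedy block coordinate descent (GBCD) algorithm. The setting is theirs: $\ell_{2,1}$-norm regularized least squares with a positive regularization parameter and a basis matrix whose columns have a common nonzero norm. We show that the entire sequence of iterates converges to one optimal solution, even when there are many. The proof uses only two algebraic identities, the Cauchy–Schwarz inequality, and compactness. It needs no general convergence theorem, and it closes a gap in the original argument. It also covers block selection with fixed positive weights, and it shows that convergence is R-linear, with constants that are not explicit.**

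***Index Terms*—Block coordinate descent, Gauss-Southwell rule, global convergence, joint sparsity.**

## I. Introduction

Jointly sparse signals are commonly recovered by $\ell_{2,1}$-norm regularized least squares, also called the group LASSO [1]. Direction of arrival (DOA) estimation is a prominent application [2]. For this application, Wei, Yuan, and Ling [3] introduced the greedy block coordinate descent (GBCD) algorithm, which updates only the row that would move farthest. Their main convergence result [3, Theorem 1] states that the iterates converge to an optimal solution.

The proof in [3] vectorizes the problem, verifies an Armijo rule and a Gauss-Southwell-r rule, and invokes a general theorem of Tseng and Yun [4]. This shows that every cluster point is optimal. Convergence of the whole sequence is then deduced, after equation (38) of [3], by calling the sequence Cauchy because its increments tend to zero. That inference is invalid, as the bounded sequence $\sin\sqrt{k}$ shows. Uniqueness of the solution cannot be assumed either, since the grid used in [3] contains $0^\circ$ and $180^\circ$, whose steering vectors coincide.

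The established route to convergence without uniqueness passes through an error bound on the distance to the solution set. Luo and Tseng [5] treated smooth objectives with bound constraints. For the group LASSO, the error bound was proved by Tseng [6] and reproved by Zhou and So [7], using polyhedral estimates of Hoffman type. Together with an estimate of the objective gap, it gives linear convergence for cyclic rules [4], [8] and for the rule that maximizes the predicted decrease [4]. Another route uses the Kurdyka–Łojasiewicz inequality [9].

Neither route applies directly to the largest-step rule of GBCD (see Remark 1). For that rule, [10] bounds the objective gap by $O(1/k)$, and [11] shows that the per-iteration rate of random selection can fail. For a related greedy rule, [12] proves convergence of the LASSO iterates when the solution is unique. We know of no earlier complete proof of [3, Theorem 1].

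This paper proves that theorem in three short steps. First, two standard identities show that cluster points are optimal. This step alone replaces the appeal to [4] and the verification of its hypotheses. Second, we bound the error of the *fitted data* by the step length. Arguing by contradiction with a normalized error is familiar from error bound proofs such as [6], but here the distance to the solution set never enters, so no polyhedral estimate is needed. Third, we compare the two identities at the *next update of each block*, which cancels the nonsmooth terms. This bookkeeping resembles the Boyle–Dykstra analysis [13] of Dykstra's algorithm, which is dual to block coordinate descent [14]. No result from these works is used in the proof.

Section II states the problem. Section III.A describes the algorithm, and Section III.B gives its convergence theorem. Section IV treats weighted block selection, and Section V concludes. The proofs occupy Appendices A–C.

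We write $\mathbf b_i$ for the $i$-th column of $\mathbf B$, $\mathbf s^i$ for the $i$-th row (block) of $\mathbf S$, and $(\cdot)^H$ for the conjugate transpose. Vectors and matrices carry the real inner product $\langle \mathbf U,\mathbf V\rangle=\operatorname{Re}\operatorname{tr}(\mathbf U^H\mathbf V)$ and its norm $\|\cdot\|$. Thus $\langle\mathbf U,\mathbf B\mathbf S\rangle=\sum_i\langle\mathbf b_i^H\mathbf U,\mathbf s^i\rangle$. Constants, including those in $O(\cdot)$, may depend on the data and on the sequence of iterates, but not on the iteration index.

## II. Problem Formulation

Let $\mathbf X\in\mathbb C^{N\times R}$ and $\lambda>0$. Let all columns of $\mathbf B\in\mathbb C^{N\times M}$ have the same nonzero norm, and put $\beta=1/\|\mathbf b_i\|^2$. The problem is

$$\min_{\mathbf S\in\mathbb C^{M\times R}}\ F(\mathbf S)=\frac12\|\mathbf X-\mathbf B\mathbf S\|^2+\lambda\sum_{i=1}^M\|\mathbf s^i\|. \tag{1}$$

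In DOA estimation, $\mathbf X$ is the reduced array output, the columns of $\mathbf B$ are steering vectors, and the nonzero rows of $\mathbf S$ mark the source directions. We make no assumption on the rank or coherence of $\mathbf B$.

## III. Greedy Block Coordinate Descent (GBCD) Algorithm

### A. The Greedy Iteration

At iteration $k$, the algorithm computes $\mathbf p^i(k)=\mathbf s^i(k)+\beta\mathbf b_i^H(\mathbf X-\mathbf B\mathbf S(k))$ for every block. Soft thresholding gives the candidate step

$$\mathbf d^i(k)=\frac{\mathbf p^i(k)}{\|\mathbf p^i(k)\|}\max\bigl(0,\|\mathbf p^i(k)\|-\lambda\beta\bigr)-\mathbf s^i(k), \tag{2}$$

where the first term is zero if $\mathbf p^i(k)=\mathbf 0$. One block $i_k$ is selected, and $\mathbf S(k+1)$ is obtained by adding $\mathbf d^{i_k}(k)$ to row $i_k$ of $\mathbf S(k)$. We require only that, for a fixed $\nu\in(0,1]$,

$$\delta_k\triangleq\|\mathbf d^{i_k}(k)\|\ \ge\ \nu\max_i\|\mathbf d^i(k)\|. \tag{3}$$

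The GBCD algorithm of [3] is the case $\nu=1$ and $\mathbf S(0)=\mathbf 0$, with ties broken arbitrarily.

Replacing $(\mathbf B,\mathbf X,\mathbf S)$ by $(\sqrt\beta\,\mathbf B,\ \mathbf X/(\lambda\sqrt\beta),\ \mathbf S/(\lambda\beta))$ and $\lambda$ by $1$ multiplies $F$ by a positive constant and all candidate steps by a common factor. We therefore assume from now on that $\lambda=\beta=\|\mathbf b_i\|=1$. Define

$$\mathbf v^i(k)=\frac{\mathbf p^i(k)}{\max(1,\|\mathbf p^i(k)\|)},\qquad t_i(k)=\max\bigl(0,\|\mathbf p^i(k)\|-1\bigr). \tag{4}$$

Then $\mathbf p^i(k)=(1+t_i(k))\mathbf v^i(k)$, and every block satisfies

$$\mathbf s^i(k)+\mathbf d^i(k)=t_i(k)\mathbf v^i(k),\qquad \mathbf v^i(k)=\mathbf b_i^H(\mathbf X-\mathbf B\mathbf S(k))-\mathbf d^i(k), \tag{5}$$

$$\|\mathbf v^i(k)\|\le1,\quad\text{with equality if } t_i(k)>0. \tag{6}$$

### B. Global Convergence of the GBCD Algorithm

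We begin with the objective values and the fitted data $\mathbf B\mathbf S(k)$.

*Lemma 1:* The sequence $\{\mathbf S(k)\}$ is bounded and $\sum_k\delta_k^2<\infty$. Any cluster point $\mathbf S_*$ is an optimal solution of (1), and $F(\mathbf S(k))\to F(\mathbf S_*)$ and $\mathbf B\mathbf S(k)\to\mathbf B\mathbf S_*$.

*Proof:* See Appendix A. ■

Fix a cluster point $\mathbf S_*$ and let $\mathbf E(k)=\mathbf B\mathbf S_*-\mathbf B\mathbf S(k)$. The next lemma says that a short step forces a small error in the fitted data.

*Lemma 2:* There is a constant $C_0$ such that, for all large $k$,

$$\|\mathbf E(k)\|\le C_0\,\delta_k. \tag{7}$$

*Proof:* See Appendix B. ■

From these lemmas we derive $\sum_{j\ge k}\delta_j^2=O(\delta_k^2)$. The steps then decay geometrically, which gives the main result.

*Theorem 1:* Let $\lambda>0$, and let the columns of $\mathbf B$ have a common nonzero norm. For any $\mathbf X$, any starting point, and any block selections satisfying (3), the sequence $\{\mathbf S(k)\}$ converges to an optimal solution $\mathbf S_*$ of (1). Moreover, $\|\mathbf S(k)-\mathbf S_*\|=O(q^k)$ for some $q\in(0,1)$.

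*Proof:* See Appendix C. ■

*Remark 1:* The usual analyses bound the objective gap by a multiple of the squared step length [8], or a subgradient at the new iterate by a multiple of the step length [9]. For GBCD, neither bound holds uniformly near a solution. Take $\mathbf B=\mathbf I_2$, $\lambda=1$, $\mathbf X=(0,2)^T$, and $\mathbf S(0)=(\epsilon,1+2\epsilon)^T$ with small $\epsilon>0$. The solution is $(0,1)^T$. The first step has length $2\epsilon$ and ends at $(\epsilon,1)^T$, where the objective gap exceeds $\epsilon$ and the gradient has norm $1+\epsilon$. The cause is a small block that is still waiting to be updated. Appendix C cancels the cost of such a block against the decrease obtained at its next update.

## IV. Weighted Block Selection

The refined algorithm of [3, Section V] selects

$$i_k\in\arg\max_i\ w_i\|\mathbf d^i(k)\|,$$

with weights taken from the MUSIC spectrum. As observed there, fixed weights $0<w_i<\infty$ give (3) with $\nu=\min_iw_i/\max_iw_i$. Theorem 1, including the linear rate, therefore holds for this algorithm as well.

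## V. Conclusion

We have proved the global convergence theorem of [3] under its original assumptions, directly from the soft-thresholding formula. The argument allows nonunique solutions, arbitrary starting points, and fixed positive weights. It also yields an R-linear rate. Since Lemma 2 is proved by compactness, the argument does not give a numerical value for that rate.

## Appendix A: Proof of Lemma 1

*Proof:* By (5) and (6), every block satisfies

$$\|\mathbf s^i(k)+\mathbf d^i(k)\|=\langle\mathbf v^i(k),\mathbf s^i(k)+\mathbf d^i(k)\rangle. \tag{8}$$

Write $\mathbf s,\mathbf d,\mathbf v$ for the vectors of the selected block at iteration $k$. By (5), the update lowers the quadratic term of $F$ by $\langle\mathbf v+\mathbf d,\mathbf d\rangle-\frac12\delta_k^2$. By (8), it lowers the penalty by $\|\mathbf s\|-\langle\mathbf v,\mathbf s+\mathbf d\rangle$. Adding these gives the first identity,

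$$F(\mathbf S(k))-F(\mathbf S(k+1))=\tfrac12\delta_k^2+\bigl[\|\mathbf s^{i_k}(k)\|-\langle\mathbf v^{i_k}(k),\mathbf s^{i_k}(k)\rangle\bigr]. \tag{9}$$

The bracket is nonnegative by (6). Since $F(\mathbf S)\ge\sum_i\|\mathbf s^i\|$, the iterates are bounded and $\sum_k\delta_k^2<\infty$. By (3), $\mathbf d^i(k)\to\mathbf 0$ for every $i$.

Let $\mathbf S_*$ be a cluster point and put $\mathbf g^i=\mathbf b_i^H(\mathbf X-\mathbf B\mathbf S_*)$. Along a subsequence converging to $\mathbf S_*$, (5) gives $\mathbf v^i(k)\to\mathbf g^i$. Hence $\|\mathbf g^i\|\le1$ by (6), and $\|\mathbf s_*^i\|=\langle\mathbf g^i,\mathbf s_*^i\rangle$ by (8). Expanding the square in (1) about $\mathbf S_*$ now gives the second identity, valid for all $\mathbf S$:

$$F(\mathbf S)-F(\mathbf S_*)=\tfrac12\|\mathbf B\mathbf S_*-\mathbf B\mathbf S\|^2+\sum_{i=1}^M\bigl[\|\mathbf s^i\|-\langle\mathbf g^i,\mathbf s^i\rangle\bigr]. \tag{10}$$

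All terms on the right are nonnegative, so $\mathbf S_*$ is optimal. The monotone sequence $F(\mathbf S(k))$ tends to $F(\mathbf S_*)$, and (10) then gives $\mathbf B\mathbf S(k)\to\mathbf B\mathbf S_*$. ■

## Appendix B: Proof of Lemma 2

*Proof:* By Lemma 1, the numbers $t_i(k)$ are bounded and

$$\mathbf z^i(k)\triangleq\mathbf v^i(k)-\mathbf g^i=\mathbf b_i^H\mathbf E(k)-\mathbf d^i(k)\to\mathbf 0. \tag{11}$$

If $\|\mathbf g^i\|<1$, then eventually $\|\mathbf v^i(k)\|<1$. So (6) shows that, for all large $k$,

$$t_i(k)>0\quad\Longrightarrow\quad\|\mathbf v^i(k)\|=\|\mathbf g^i\|=1. \tag{12}$$

Suppose the lemma is false. Then, along a subsequence, $\epsilon_k\triangleq\|\mathbf E(k)\|>0$ and $\delta_k/\epsilon_k\to0$. Refine this subsequence so that $\mathbf E(k)/\epsilon_k$ tends to a matrix $\mathbf U$ of norm one and the set $\mathcal I=\{i:t_i(k)>0\}$ is constant. All limits below are taken along it. With $\mathbf u^i=\mathbf b_i^H\mathbf U$, (3) and (11) give

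$$\mathbf d^i(k)/\epsilon_k\to\mathbf 0,\qquad \mathbf z^i(k)/\epsilon_k\to\mathbf u^i.$$

For $i\in\mathcal I$, (12) gives $\langle\mathbf z^i(k),\mathbf v^i(k)+\mathbf g^i\rangle=0$. Dividing by $\epsilon_k$ and passing to the limit yields $\langle\mathbf u^i,\mathbf g^i\rangle=0$. Therefore, by (5),

$$\langle\mathbf U,\mathbf B\mathbf S(k)\rangle=\sum_{i\in\mathcal I}t_i(k)\langle\mathbf u^i,\mathbf z^i(k)\rangle-\sum_{i=1}^M\langle\mathbf u^i,\mathbf d^i(k)\rangle. \tag{13}$$

The right side tends to zero, so $\langle\mathbf U,\mathbf B\mathbf S_*\rangle=0$. The left side thus equals $-\langle\mathbf U,\mathbf E(k)\rangle$. Dividing (13) by $\epsilon_k$ gives

$$-1=\sum_{i\in\mathcal I}t_i(k)\|\mathbf u^i\|^2+o(1),$$

which is impossible because the sum is nonnegative. ■

## Appendix C: Proof of Theorem 1

*Proof:* Let $T_k=\sum_{j\ge k}\delta_j^2$, and take $k$ so large that (7) and (12) hold from $k$ on. Let $\mathcal J$ be the set of blocks selected at some iteration $j\ge k$. For $i\in\mathcal J$, let $j_i$ be the first such iteration, so that $\mathbf s^i(j_i)=\mathbf s^i(k)$.

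Sum (9) over all iterations from $k$ on, and discard the nonnegative brackets except those at the iterations $j_i$:

$$F(\mathbf S(k))-F(\mathbf S_*)\ge\tfrac12T_k+\sum_{i\in\mathcal J}\bigl[\|\mathbf s^i(k)\|-\langle\mathbf v^i(j_i),\mathbf s^i(k)\rangle\bigr].$$

Compare this with (10) at $\mathbf S=\mathbf S(k)$. A block $i\notin\mathcal J$ never moves again, so $\mathbf s^i(k)=\mathbf s^i_*$ and its bracket in (10) vanishes. For the other blocks, the norms $\|\mathbf s^i(k)\|$ cancel. What remains is

$$T_k\le\|\mathbf E(k)\|^2+2\sum_{i\in\mathcal J}\langle\mathbf z^i(j_i),\mathbf s^i(k)\rangle. \tag{14}$$

By (3), (7), and (11), $\mathbf z^i(j)=O(\delta_j)$ for all $j\ge k$. Together with (5), this gives

$$\mathbf z^i(j_i)=O\bigl(\sqrt{T_k}\bigr),\qquad \mathbf s^i(k)=t_i(k)\mathbf g^i+O(\delta_k).$$

The term $t_i(k)\mathbf g^i$ contributes nothing positive to (14). Indeed, if $t_i(k)>0$, then (12) and (6) give

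$$\langle\mathbf z^i(j_i),\mathbf g^i\rangle=\langle\mathbf v^i(j_i),\mathbf g^i\rangle-1\le0.$$

Also $\|\mathbf E(k)\|^2\le C_0^2\delta_k^2\le C_0^2\delta_k\sqrt{T_k}$. Hence (14) yields $T_k\le C\delta_k\sqrt{T_k}$, that is, $T_k\le C^2\delta_k^2$, for a constant $C>1$ independent of $k$. Consequently, for all large $k$,

$$T_{k+1}=T_k-\delta_k^2\le q^2T_k,\qquad q=\sqrt{1-C^{-2}}.$$

It follows that $\|\mathbf S(k+1)-\mathbf S(k)\|=\delta_k\le\sqrt{T_k}=O(q^k)$. The step lengths are summable, so $\{\mathbf S(k)\}$ converges. Its limit is the cluster point $\mathbf S_*$, which is optimal by Lemma 1, and $\|\mathbf S(k)-\mathbf S_*\|\le\sum_{j\ge k}\delta_j=O(q^k)$. ■
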